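\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Consistent Column Subset Selection with Constant Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many selected features must change when a dataset changes. A matrix $A\in\mathbb{R}^{n\times d}$ undergoes arbitrary rank-one updates, and we must maintain a few of its columns whose span contains a $(1+\eps)$-optimal rank-$k$ approximation. We give a polynomial-time, history-independent algorithm that keeps $O(k/\eps)$ columns, meets this guarantee in expectation, and changes $O(1)$ columns per update in expectation. The constant is absolute: it does not depend on $k$, $\eps$, the dimensions, or the condition number. For a stream of integer rows with entries bounded by $M$, the expected total recourse is $O(\frac{k}{\eps}\log(ndM))$, which is optimal. If running time is ignored, one swap per update suffices to keep exactly $r$ columns with expected ratio $\frac{r+1}{r+1-k}$, for every $r\ge k$. We also settle the deterministic problem: with $O(k/\eps)$ columns, the optimal recourse per update is $\Theta(\frac{\log 2k}{\eps})$, both amortized and in the worst case, and it is achievable in polynomial time.
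\end{abstract}

\section{Introduction}
Column subset selection is the form of low-rank approximation in which the factors are taken from the data itself. The input is a matrix $A\in\mathbb{R}^{n\times d}$ whose rows are observations and whose columns are features. We choose a small set $S\subseteq[d]$ and reconstruct all of $A$ from the corresponding columns $A_S$, at cost
\[\cost(A,S)=\min_{\rank X\le k}\|A-A_SX\|_F^2.\]
The benchmark is $\OPT=\|A-A_k\|_F^2$, where $A_k$ is a best rank-$k$ approximation. Unlike singular vectors, selected columns keep their meaning and sparsity. The static problem is well understood: $k$ columns give ratio $k+1$, which is best possible~\cite{DRVW06}, and $\Theta(k/\eps)$ columns are necessary and sufficient for ratio $1+\eps$~\cite{DV06,BDM14,GS12}.

\paragraph{Evolving data.}
Observations arrive, expire, and are corrected, and features are added and retired. Each of these events is a rank-one update of $A$. A single new observation changes \emph{every} candidate column, and it can make a good selection arbitrarily bad.

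\paragraph{Consistency.}
Woodruff and Zhou~\cite{WZ26} introduced consistent low-rank approximation, motivated by the cost of retraining a model whenever its input features change. Their algorithms output subspaces and pay the squared Frobenius distance between consecutive projections. A subspace can respond to an update by turning slightly in many directions. A set of actual features cannot, since each feature is either kept or replaced. Their motivation therefore leads to a question that bounds on subspace distance do not answer: \emph{how many features have to be replaced to keep a near-optimal approximation?} We show that a constant number per update is enough.

\subsection{Our Contributions}
\paragraph{Formal model.}
We start from $A^{(0)}=0$ and receive matrices $A^{(t)}\in\mathbb{R}^{n\times d}$ with $\rank(A^{(t)}-A^{(t-1)})\le1$. This covers inserting, deleting, or replacing a row or a column, and hence also shifting a sliding window. After each update the algorithm outputs $S^{(t)}\subseteq[d]$. We write $\OPT_t$ for the optimal rank-$k$ error of $A^{(t)}$. The \emph{recourse} at time $t$ is $|S^{(t)}\triangle S^{(t-1)}|$, and the total recourse is the sum of these quantities plus $|S^{(0)}|$. A \emph{swap} replaces one column by another. A \emph{row stream} is the special case in which the $n$ rows are inserted one at a time and have integer entries of magnitude at most $M$, where $M\ge2$.

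For randomized algorithms, the updates are fixed in advance unless we say otherwise. Algorithms may store the matrix. Running times count operations on real numbers, with eigendecomposition, scalar root finding, elementary functions, and uniform random variables as primitives. Throughout, $0<\eps\le1$.

\paragraph{Theoretical results.}
Our main result is that consistency costs only a constant factor in the number of columns.

\begin{theorem}\label{thm:main}
There is a randomized algorithm with expected polynomial update time that always holds $O(k/\eps)$ columns and satisfies, at every time $t$,
\[\E\cost(A^{(t)},S^{(t)})\le(1+\eps)\OPT_t,\qquad \E|S^{(t)}\triangle S^{(t-1)}|=O(1).\]
On a row stream its expected total recourse is $O(\frac k\eps\log(ndM))$. All constants are absolute, and $S^{(t)}$ depends only on $A^{(t)}$ and the random seed.
\end{theorem}

By Markov's inequality applied to $\cost-\OPT_t\ge0$, the union of $O(\log(T/\delta))$ independent copies is $(1+2\eps)$-approximate at all of $T$ times with probability $1-\delta$. The result also extends to CUR decompositions of the asymptotically optimal size found in the static case by Boutsidis and Woodruff~\cite{BW14}.

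\begin{corollary}\label{cor:cur}
With $O(1)$ expected changes per update, one can maintain $O(k/\eps)$ columns $\mathsf C$ and $O(k/\eps)$ rows $\mathsf R$ of $A^{(t)}$ such that $\E\min_{\rank \mathsf U\le k}\|A^{(t)}-\mathsf{CUR}\|_F^2\le(1+\eps)\OPT_t$.
\end{corollary}

With more computation, even the constant-factor loss disappears. For $r=k$, the next theorem attains the optimal static ratio $k+1$.

\begin{theorem}\label{thm:swap}
For every $k\le r\le d$, there is a randomized algorithm with update time $\mathrm{poly}(n)\cdot d^{O(r)}$ that holds exactly $r$ columns, never makes more than one swap per update, and satisfies
\[\E\cost(A^{(t)},S^{(t)})\le\frac{r+1}{r+1-k}\,\OPT_t\]
at every time. On a row stream it makes at most $r+r\ln(ndM^2)$ swaps in expectation. The same ratio is achievable with $r$ columns in polynomial time, using at most $2\sqrt{r+1}$ expected swaps per update.
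\end{theorem}

Next we consider updates that may depend on the algorithm's output.

\begin{theorem}\label{thm:det}
There is a deterministic polynomial-time algorithm that holds $O(k/\eps)$ columns, satisfies $\cost(A^{(t)},S^{(t)})\le(1+\eps)\OPT_t$ at all times, and has recourse $O(\frac{\log 2k}{\eps})$ at every update.
\end{theorem}

Finally, the total recourse in Theorem~\ref{thm:main} and the recourse in Theorem~\ref{thm:det} are tight, and Theorem~\ref{thm:swap} has no deterministic analogue.

\begin{theorem}\label{thm:lb}
Let $k\ge1$ and $\eps\le1/8$.
\begin{enumerate}
\item[(a)] For every $M\ge k/\eps$, there is a row stream on which expected ratio $1+\eps$ at every time requires expected total recourse $\Omega(\frac k\eps\log(ndM))$, even if the stream is known in advance.
\item[(b)] For every column budget $r=r(k,\eps)$, a deterministic $(1+\eps)$-approximation has amortized recourse $\Omega(\frac{\log 2k}{\eps})$ on some sequence of $\{0,\pm1\}$-matrices. The same holds in expectation for randomized algorithms against an adaptive adversary.
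\item[(c)] For every $\alpha=\alpha(k)$, a deterministic $\alpha$-approximation with at most $k$ columns can be forced to replace all $k$ columns at every update after the first $k$.
\end{enumerate}
\end{theorem}

We do not know whether the ratio of Theorem~\ref{thm:swap} can be attained with constant recourse in polynomial time.

\paragraph{Organization of the paper.}
Section~\ref{sec:swap} proves Theorem~\ref{thm:swap}, and Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:cur}. The deterministic algorithm is in Section~\ref{sec:det} and the lower bounds are in Section~\ref{sec:lb}.

\subsection{Related Work}
\subsubsection{Related Work: Consistency and Column Selection}
Consistent clustering was introduced by Lattanzi and Vassilvitskii~\cite{LV17}. For low-rank approximation, the main bound of~\cite{WZ26} is total subspace recourse $k^{3/2}\eps^{-2}\,\mathrm{polylog}(ndM)$ on row streams. Their measure and ours are incomparable: we count replaced columns, and the coefficient matrix $X$ may be refitted freely. Our proofs do not use their results.

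In online subset selection~\cite{BLVZ19,BDM+20,WY23}, the candidate vectors arrive one at a time and never change afterwards. In our setting one update can alter all candidates, including those already chosen. Park and Nakatsukasa~\cite{PN25} reuse CUR indices along a parameter-dependent matrix, guided by error estimates. Grigori and Xue~\cite{GX26} extend a given column set by conditional determinantal sampling, and van den Brand, Kumar, and Zhang~\cite{BKZ26} maintain an exact column basis. Sakaue and Yoshida~\cite{SY26} bound the sensitivity of Poissonized ridge leverage sampling to the deletion of a random column. We know of no earlier recourse bounds for relative-error column selection under general rank-one updates.

\subsubsection{Related Work: Strawman Approaches}
\paragraph{Ridge leverage score sampling.}
One can sample columns independently by their ridge leverage scores~\cite{CMM17} and reuse the random bits over time. However, on $k$ large groups of identical columns, hitting every group requires oversampling by $\Omega(\log k)$. This factor enters both the size and the recourse.

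\paragraph{Adaptive sampling and barrier methods.}
Linear-size selection is usually obtained by choosing each column in light of the previous ones~\cite{BSS12,BDM14,GS12,LS15}. Then one changed choice alters all later probabilities, and the disagreements can multiply. Our main task is to be adaptive enough to remove the logarithm while making these disagreements die out.

\subsection{Technical Overview}
\paragraph{Warm-up: one swap.}
The Gram matrices before and after an update both lie a rank-one step below a common matrix $G$. We view each step as conditioning on an extra, fictitious column. The stochastic covering property~\cite{FM92,BBL09,PP14} then places volume samples of size $r$ for both matrices inside one volume sample of size $r+1$ for $G$. This coupling comes from a flow in an exponentially large graph.

\paragraph{A contracting sampler.}
For polynomial time we work with the ridge kernel $K=L(L+\lambda I)^{-1}$ of the Gram matrix $L$. An update moves $K$ by $O(1)$ in trace norm. We sample from the diagonal of $K$ with constant oversampling, discount what the sample explains, multiply $\lambda$ by $16$, and repeat. The key lemma is that one such level is a \emph{contraction} in expected trace norm, even after accounting for the samples on which two runs disagree. The disagreements therefore form a geometric series. The expected kernel also shrinks by a factor of $16$, which pays exactly for the larger ridge.

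\paragraph{Deterministic algorithm and lower bound.}
An adaptive adversary can make each new row vanish on the current selection. With recourse $m$, the $i$-th most recent row is then seen by at most $mi$ selected columns, and it contributes relative error about $1/(mi)$. Summing over $i\le k$ forces $m=\Omega(\eps^{-1}\log k)$. To match this, we track a resolvent of the residual that predicts the error after any given number of further selections. One exponential potential, a pessimistic estimator in the sense of~\cite{Rag88}, controls the predictions for all future times at once.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the trace norm, $\dagger$ for the pseudoinverse, and $H_i$ for the $i$-th harmonic number. For a positive semidefinite (PSD) matrix $L$, let $L_S$ be its principal submatrix on $S$. Let $e_r(L)=\sum_{|S|=r}\det L_S$, which is the $r$-th elementary symmetric polynomial of its eigenvalues.

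If $A'=A+uv^\top$, then the Gram matrices $L=A^\top A$ and $L'=A'^\top A'$ satisfy $L'-L=vw^\top+wv^\top$, where $w=A^\top u+\|u\|^2v/2$. With $b,c=(v\pm w)/\sqrt2$ this reads
\begin{equation}\label{eq:update}
L+bb^\top=L'+cc^\top.
\end{equation}

Let $\Pi_S$ project onto the span of $A_S$. The \emph{residual} $L/S=A^\top(I-\Pi_S)A$ is a Schur complement padded with zeros, and it is determined by $L$:
\begin{equation}\label{eq:schur}
z^\top(L/S)z=\min_{\mathrm{supp}(w)\subseteq S}(z+w)^\top L(z+w).
\end{equation}
Hence $0\preceq L/S\preceq L$, the map $L\mapsto L/S$ is monotone, and $(L/S)/S'=L/(S\cup S')$. The rows of $L/S$ indexed by $S$ vanish, and $X/S=X$ for any PSD $X$ with this property. Also, $(L+bb^\top)/S-L/S$ is PSD of rank at most one. Indeed, choose the minimizer $w(z)$ linear in $z$; the two forms agree whenever $b^\top(z+w(z))=0$. For a single index,
\begin{equation}\label{eq:pivot}
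L/j=L-L\mathbf e_j\mathbf e_j^\top L/L_{jj},
\end{equation}
with $L/j=L$ if $L_{jj}=0$. Averaging with weights $L_{jj}$ shows that, for $L\ne0$,
\begin{equation}\label{eq:greedy}
\min_j\tr(L/j)\le\tr L-\tr(L^2)/\tr L.
\end{equation}

Let $v_1,\dots,v_k$ be top right singular vectors of $A$. The matrices $A-A_k$ and $(I-\Pi_S)A_k$ have orthogonal row spaces, so
\begin{equation}\label{eq:cost}
\tr(L/S)\le\cost(A,S)\le\|A-\Pi_SA_k\|_F^2=\OPT+\sum_{i=1}^kv_i^\top(L/S)v_i.
\end{equation}

\section{A Simple Algorithm with One Swap per Update}\label{sec:swap}
For $\rank L\ge r$, \emph{volume sampling} $\mu_r(L)$ gives an $r$-set $S$ probability $\det L_S/e_r(L)$. For general PSD $L$, define $\mu_r(L)=\lim_{\eta\downarrow0}\mu_r(L+\eta I)$. The limit exists because the probabilities are bounded rational functions of $\eta$. Both algorithms in this section maintain $S^{(t)}\sim\mu_r(L)$ for the current Gram matrix $L$. Their approximation ratio follows from~\eqref{eq:cost} and a matrix form of the standard calculation in~\cite{DRVW06,GS12}.

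\begin{lemma}\label{lem:vol}
If $S\sim\mu_r(L)$ and $k\le r$, then $\E[L/S]\preceq\frac{\OPT}{r+1-k}I$.
\end{lemma}
\begin{proof}
Suppose $L=B^2$ with $B$ positive definite, and let $L$ have eigenpairs $(\lambda_i,v_i)$ in decreasing order. The product $\det L_S\cdot z^\top(L/S)z$ is the Gram determinant of the columns $B_S$ together with $Bz$. By Cauchy--Binet, its sum over $S$ is
\[e_{r+1}(L+Bzz^\top B)-e_{r+1}(L)=\sum_i\langle z,v_i\rangle^2\lambda_i\,e_r\big((\lambda_l)_{l\ne i}\big)\le e_{r+1}(L)\|z\|^2.\]
Every set of $r+1$ indices contains at least $r+1-k$ indices above $k$. Thus $(r+1-k)e_{r+1}(L)\le e_r(L)\sum_{i>k}\lambda_i$, which gives the claim. For singular $L$, use $L/S\preceq(L+\eta I)/S$ and let $\eta\downarrow0$.
\end{proof}

Volume sampling is strongly Rayleigh~\cite{BBL09,AOR16}, so it has the stochastic covering property~\cite[Proposition 2.2]{PP14}. We use the following case.

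\begin{theorem}[\cite{BBL09,PP14}]\label{thm:cover}
Let $X\sim\mu_{r+1}(\widehat G)$, where $\widehat G$ is positive definite of order greater than $r+1$, and let $*$ be an index. The law of $X\setminus\{*\}$ given $*\in X$ and the law of $X$ given $*\notin X$ have a coupling in which the first set is contained in the second.
\end{theorem}

\begin{lemma}\label{lem:couple}
If PSD matrices $L,L'$ satisfy~\eqref{eq:update} for some $b,c$, then $\mu_r(L)$ and $\mu_r(L')$ have a coupling in which the two sets differ by at most one swap.
\end{lemma}
\begin{proof}
We may assume $r<d$. First let $L,L'$ be positive definite, and put
\[G=L+bb^\top,\qquad\widehat G=\begin{pmatrix}G&b\\b^\top&1\end{pmatrix},\]
with last index $*$. The Schur complement of the last entry is $L$. So $\widehat G$ is positive definite and $\det\widehat G_{S\cup\{*\}}=\det L_S$. Theorem~\ref{thm:cover} couples $S\sim\mu_r(L)$ and $T\sim\mu_{r+1}(G)$ with $S\subset T$. Using $c$ in place of $b$ couples $S'\sim\mu_r(L')$ and $T$ with $S'\subset T$. Draw $T$, and then draw $S$ and $S'$ given $T$. Two $r$-subsets of an $(r+1)$-set differ by at most one swap. In the singular case, add $\eta I$ to both matrices and take a convergent subsequence of couplings.
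\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
\emph{One swap.} Start with a uniform $r$-set. At each update, find the coupling of Lemma~\ref{lem:couple} by a maximum flow computation, and draw the new set conditionally on the old one. If the two laws are equal, keep the set.

\emph{Row streams.} Here $L'=L+bb^\top$. If $\rank L=\rho<r$, the lowest-order term in $\eta$ shows that $\mu_r(L)$ weights $S$ by $\sum_{U\subseteq S,|U|=\rho}\det L_U$. Up to a common factor, these weights depend only on the range of $L$. So there are at most $r$ swaps until the rank reaches $r$.

From then on we choose a lazier coupling. Write $\det(L+wbb^\top)_S=\det L_S+w\delta_S$ with $\delta_S\ge0$. If all $\delta_S$ vanish, the law is unchanged. Otherwise let $\nu(S)\propto\delta_S$. This is the limit of $\mu_r(L+wbb^\top)$ as $w\to\infty$, so it has a one-swap coupling with $\mu_r(L)$. Moreover,
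\[\mu_r(L')=\gamma\,\mu_r(L)+(1-\gamma)\,\nu,\qquad\gamma=e_r(L)/e_r(L').\]
We keep the set with probability $\gamma$ and otherwise use that coupling. A swap has probability at most $1-\gamma\le\ln e_r(L')-\ln e_r(L)$. These terms telescope, and $e_r(L)$ is an integer in $[1,(ndM^2)^r]$.

\emph{Polynomial time.} Store the sample in uniformly random order. Generate the new ordered sample one position at a time, maximally coupling each index with the old index in that position, given the two prefixes. The conditional probabilities are ratios of coefficients of characteristic polynomials, or their limits in $\eta$, and can be computed in polynomial time.

Suppose the prefixes $P,P'$ have length $i$ and disagree in $D_i$ positions. For positive definite $L,L'$, the remaining sets have laws $\mu_{r-i}(L/P)$ and $\mu_{r-i}(L'/P')$. Both residuals are obtained from $G/(P\cap P')$ by subtracting a PSD matrix of rank at most $D_i+1$. Their difference therefore has at most $D_i+1$ eigenvalues of each sign. Diagonalize the two residuals by a common congruence, and repeatedly raise one diagonal entry and lower another to their target values. This joins them by at most $D_i+1$ steps of the form~\eqref{eq:update} between PSD matrices. By Lemma~\ref{lem:couple}, the laws of the next index are within total variation distance $(D_i+1)/(r-i)$. The bound passes to singular matrices by taking limits.

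Hence $\E[D_{i+1}+1]\le(1+\frac1{r-i})\E[D_i+1]$, and so $\E[D_i+1]\le\frac{r+1}{r+1-i}$. Finally $D_r\le D_i+r-i$, and choosing $r+1-i=\lceil\sqrt{r+1}\rceil$ gives $\E D_r\le2\sqrt{r+1}$.
\end{proof}

\section{Constant Recourse in Polynomial Time}\label{sec:main}
Call a symmetric matrix $K$ a \emph{kernel} if $0\preceq K\preceq I$. For $\lambda\ge0$, let $\kappa_\lambda(L)=L(L+\lambda I)^\dagger$. This kernel is monotone in $L$, and $\kappa_0(L)$ is the projection onto the range of $L$. We first build a sampler that is Lipschitz in the kernel, and then bound the movement of the kernel. We have not optimized constants.

One level of the sampler uses independent unit-rate Poisson counting processes $N_1,\dots,N_d$. Given a kernel $K$, define a diagonal matrix $W$ and a new kernel $F(K)$ by
\begin{equation}\label{eq:level}
W_{jj}=\frac{N_j(1024K_{jj})}{512K_{jj}},\qquad
K_W=K^{1/2}(I+K^{1/2}WK^{1/2})^{-1}K^{1/2},\qquad F(K)=\varphi(K_W),
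\end{equation}
where $0/0=0$ and $\varphi(z)=z/(16-15z)$. The function $\varphi$ is operator monotone on $[0,1]$, being an increasing affine function of $(16-15z)^{-1}$. Also $0\preceq F(K)\preceq K_W\preceq K$.

\begin{algorithm}[!htb]
\caption{$\textsc{Sample}(K)$, for a kernel $K$ with $\tr K\le r$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE $\Lambda\gets\lceil\log_2(8r)\rceil$
\FOR{trials $1,2,\ldots$}
\STATE $K_0\gets K$, $T\gets\emptyset$
\FOR{$\ell=0,\dots,\Lambda-1$}
\STATE Form $W$ and $K_{\ell+1}=F(K_\ell)$ from $K_\ell$ by~\eqref{eq:level}
\STATE $T\gets T\cup\{j:W_{jj}>0\}$
\ENDFOR
\STATE $Y\gets|T|/(8192r)+2\tr K_\Lambda$
\STATE If $Y\le U$, where $U$ is uniform in $[0,1]$, accept and return $T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The seed consists of independent Poisson processes for each trial and level, and an independent $U$ for each trial. It is generated as needed, and the same seed is used for every input.

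\paragraph{One level.}
The following lemma is the core of the analysis.

\begin{lemma}\label{lem:level}
For all kernels $K,K'$, using the same Poisson processes for both,
\[\E F(K)\preceq\tfrac1{16}K,\qquad\E\|F(K)-F(K')\|_*\le\tfrac12\|K-K'\|_*.\]
\end{lemma}
\begin{proof}
At any fixed kernel, each $N_j(1024K_{jj})$ is almost surely locally constant, and it is locally zero if $K_{jj}=0$. Thus $F$ is almost surely continuous there. By bounded convergence we may assume that $K$ and $K'$ are positive definite. Then $F(K)=J/16$, where
\[J=\big(K^{-1}+W-\tfrac{15}{16}I\big)^{-1}.\]
Since $K^{-1}-\frac{15}{16}I\succeq\frac1{16}K^{-1}$, we have $J\preceq16K$ and $J^2\preceq16J\preceq256K$.

Put $D=W-2I$ and $\bar J=(K^{-1}+\frac{17}{16}I)^{-1}$, so that $J^{-1}=\bar J^{-1}+D$. The diagonal entries of $D$ are independent, with mean zero and variances $1/(256K_{jj})$. Hence
\begin{equation}\label{eq:var}
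\E[DKD]=I/256.
\end{equation}
The resolvent identity $J=\bar J-\bar JD\bar J+\bar JDJD\bar J$ now gives $\E J\preceq\bar J+\frac1{16}\bar J^2$. Since $K-\bar J=\frac{17}{16}K\bar J\succeq\bar J^2$, we get $\E J\preceq K$, which is the first claim.

Similarly, $J=\bar J-JD\bar J$ and~\eqref{eq:var} give, for every fixed vector $y$,
\[\E\|Jy\|^2\le2\|\bar Jy\|^2+2\cdot256\,y^\top\bar J\,\E[DKD]\,\bar Jy=4\|\bar Jy\|^2.\]
We have $\|\bar JK^{-1}\|\le1$ and $\bar J^2\preceq K^2(I+K)^{-2}\preceq K/4$. Therefore, for every fixed $u$ and $j$,
\begin{equation}\label{eq:moments}
\E\|JK^{-1}u\|^2\le4\|u\|^2,\qquad\E\|J\mathbf e_j\|^2\le K_{jj}.
\end{equation}
With the other weights fixed, $J\mathbf e_j=J^0\mathbf e_j/(1+W_{jj}J^0_{jj})$, where $J^0$ is the value of $J$ at $W_{jj}=0$. So $\|J\mathbf e_j\|^2$ is decreasing in $W_{jj}$, and Chebyshev's association inequality gives
\begin{equation}\label{eq:assoc}
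\E\big[W_{jj}\|J\mathbf e_j\|^2\big]\le\E W_{jj}\cdot\E\|J\mathbf e_j\|^2\le2K_{jj}.
\end{equation}

Now let $Z=K'-K$ and move along the segment $K(s)=K+sZ$, $0\le s\le1$. The matrix $J(s)$ is smooth apart from finitely many jumps. We bound its expected total variation in trace norm, applying~\eqref{eq:moments} and~\eqref{eq:assoc} at each $K(s)$. Between jumps, suppressing $s$,
\[\frac{dJ}{ds}=JK^{-1}ZK^{-1}J+\sum_j\frac{Z_{jj}}{K_{jj}}W_{jj}\,J\mathbf e_j\mathbf e_j^\top J.\]
Expanding $Z$ in its eigenbasis and using~\eqref{eq:moments}, the first term has expected trace norm at most $4\|Z\|_*$. By~\eqref{eq:assoc}, the second has expected trace norm at most $2\sum_j|Z_{jj}|$.

A jump occurs when $1024K_{jj}(s)$ crosses a point of $N_j$, and almost surely no two jumps coincide. By Sherman--Morrison, the jump has trace norm at most $\|J\mathbf e_j\|^2/(512K_{jj})$, where $J$ is computed \emph{without} that point. The Mecke formula~\cite[Theorem 4.1]{LP17} states that a unit-rate Poisson process $N$ satisfies $\E\sum_{x\in N}f(x,N\setminus\{x\})=\int\E f(x,N)\,dx$ for $f\ge0$. So the jumps of coordinate $j$ have expected total size at most
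\[\int_0^1 1024|Z_{jj}|\,\frac{\E\|J(s)\mathbf e_j\|^2}{512K_{jj}(s)}\,ds\le2|Z_{jj}|.\]
Since $\sum_j|Z_{jj}|\le\|Z\|_*$, we conclude that $\E\|J(1)-J(0)\|_*\le8\|Z\|_*$. Dividing by $16$ proves the second claim.
\end{proof}

\paragraph{Stability.}
Contraction lets us sum the disagreements over all levels.

\begin{lemma}\label{lem:lip}
Each trial of Algorithm~\ref{alg:sample} is accepted with probability at least $1/2$, and the output has at most $8192r$ elements. For kernels $K,K'$ of trace at most $r$,
\[\E|\textsc{Sample}(K)\triangle\textsc{Sample}(K')|\le20480\,\|K-K'\|_*.\]
\end{lemma}
\begin{proof}
Let $\Delta=\|K-K'\|_*$, and compare one trial on the two inputs, using primes for the second. Lemma~\ref{lem:level} gives $\E\|K_\ell-K'_\ell\|_*\le2^{-\ell}\Delta$. Given the earlier levels, exactly one run samples $j$ at level $\ell$ with probability at most $1024|(K_\ell-K'_\ell)_{jj}|$. Thus
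\[\E|T\triangle T'|\le2048\Delta,\qquad\E|Y-Y'|\le\frac{2048\Delta}{8192r}+2\cdot2^{-\Lambda}\Delta\le\frac\Delta{2r}.\]
For $K'=0$ we have $Y'=0$ and $\Delta\le r$, so $\Pr[Y>U]\le\E Y\le1/2$. Acceptance implies $Y\le1$, which gives the size bound.

Now consider the first trial that at least one run accepts. If both accept, the outputs differ by $|T\triangle T'|$. Otherwise they differ by at most $16384r$. In any one trial, exactly one run accepts with probability at most $\E|Y-Y'|$. The event that both runs reach trial $i$ is independent of that trial and has probability at most $2^{1-i}$. Summing over $i$ bounds the expected difference by $2(2048\Delta+8192\Delta)$.
\end{proof}

\paragraph{Correctness.}
The kernel at each level dominates a ridge kernel of the final residual.

\begin{lemma}\label{lem:correct}
If $K=\kappa_\lambda(L)$ has trace at most $r$ and $S=\textsc{Sample}(K)$, then $\E[L/S]\preceq4\lambda I$.
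\end{lemma}
\begin{proof}
Fix the outcome of one trial, with final set $T$. Let $R=L/T$ and $X_\ell=\kappa_{16^\ell\lambda}(R)$. We claim that $X_\ell\preceq K_\ell$ for every $\ell$. This holds for $\ell=0$ because $R\preceq L$.

At level $\ell$, the matrix $W$ is supported on $T$. So $(I+K_\ell^{1/2}WK_\ell^{1/2})^{-1}$ dominates the projection orthogonal to the columns of $K_\ell^{1/2}$ indexed by $T$. The rows of $X_\ell$ indexed by $T$ vanish, and therefore
\[(K_\ell)_W\succeq K_\ell/T\succeq X_\ell/T=X_\ell.\]
Apply $\varphi$. It is operator monotone, fixes $0$, and satisfies $\varphi(\frac z{z+a})=\frac z{z+16a}$ for $z>0$ and $a\ge0$. This gives $K_{\ell+1}\succeq X_{\ell+1}$ and proves the claim.

If the trial is accepted, then $X_\Lambda\preceq K_\Lambda\preceq I/2$, so every eigenvalue of $R$ is at most $16^\Lambda\lambda$. Consequently $R\preceq2\cdot16^\Lambda\lambda X_\Lambda\preceq2\cdot16^\Lambda\lambda K_\Lambda$. This includes $\lambda=0$, where $R=0$. By Lemma~\ref{lem:level}, $16^\Lambda\E K_\Lambda\preceq K\preceq I$. Hence $\E[R\,\mathbf 1_{\mathrm{accept}}]\preceq2\lambda I$. The output has the law of $T$ conditioned on acceptance, an event of probability at least $1/2$.
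\end{proof}

\paragraph{Recourse.}
Fix an integer $r$. Let $\lambda(L)=0$ if $\rank L\le r$. Otherwise let $\lambda(L)$ be the unique $\lambda>0$ with $\tr\kappa_\lambda(L)=r$. Put $K(L)=\kappa_{\lambda(L)}(L)$, so that $\tr K(L)=\min\{r,\rank L\}$.

\begin{lemma}\label{lem:move}
A rank-one update of $A$ moves $K(A^\top A)$ by at most $4$ in trace norm. On a row stream, the total movement is at most $2(r+1+r\ln(ndM^2))$.
\end{lemma}
\begin{proof}
First let $L'=L+bb^\top$, with parameters $\lambda=\lambda(L)\le\lambda'=\lambda(L')$. Then
\[K(L')-K(L)=\big[\kappa_{\lambda'}(L')-\kappa_{\lambda'}(L)\big]-\big[\kappa_\lambda(L)-\kappa_{\lambda'}(L)\big].\]
Both brackets are PSD. The first has rank at most one and trace $\theta\le1$. The second has trace at most $\theta$, because $\tr K(L')\ge\tr K(L)$. The movement is thus at most $2\theta$. By~\eqref{eq:update}, a general update is one such step up followed by one step down, which proves the first claim.

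On a row stream, the steps with $\rank L'\le r$ have $\theta=\rank L'-\rank L$, and these sum to at most $r$. For the remaining steps, put $\xi=b^\top(L+\lambda'I)^{-1}b$. By Sherman--Morrison,
\[\theta=\frac{\lambda'\,b^\top(L+\lambda'I)^{-2}b}{1+\xi}\le\frac \xi{1+\xi}\le\ln(1+\xi).\]
Define $\Phi(L)=\inf_{x>0}\{\ln\det(I+L/x)+r\ln x\}$. The derivative of the objective in $\ln x$ is $r-\tr\kappa_x(L)$, so the infimum for $L'$ is attained at $\lambda'$. Evaluating the objective for $L$ at the same point gives $\Phi(L')-\Phi(L)\ge\ln(1+\xi)\ge\theta$. In these steps $L$ is an integer matrix of rank at least $r$, so $\Phi(L)\ge\ln e_r(L)\ge0$. Taking $x=ndM^2$ gives $\Phi(L')\le1+r\ln(ndM^2)$. The sum telescopes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=k+\lceil4k/\eps\rceil$, and output $\textsc{Sample}(K(L))$ for the current Gram matrix $L$. The bounds on size, time, and recourse follow from Lemmas~\ref{lem:lip} and~\ref{lem:move}. If $\lambda=\lambda(L)>0$, then $r=\tr\kappa_\lambda(L)\le k+\OPT/\lambda$. So in all cases $4\lambda\le\eps\OPT/k$, and Lemma~\ref{lem:correct} gives
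\begin{equation}\label{eq:final}
\E[L/S]\preceq\frac{\eps\,\OPT}kI.
\end{equation}
Substituting in~\eqref{eq:cost} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cur}]
Run independent copies on $A$ and $A^\top$. Let $\Pi,\Pi'$ project onto the selected columns and rows, and let $R=A^\top(I-\Pi)A$ and $R'=A(I-\Pi')A^\top$. The matrix $X=\Pi A_k\Pi'$ has the required form, and $\|X\|_F\le\|A_k\|_F$. Let $u_i,v_i$ be the top singular vectors of $A$. Expanding $\langle A,X\rangle=\langle\Pi A\Pi',A_k\rangle$ with $\Pi A\Pi'=A-A(I-\Pi')-(I-\Pi)A\Pi'$ gives
\[\|A-X\|_F^2\le\OPT+2\sum_{i=1}^k\big(u_i^\top R'u_i+v_i^\top R\,\Pi'v_i\big).\]
By~\eqref{eq:final} and the independence of $R$ and $\Pi'$, the expectation is at most $(1+4\eps)\OPT$. Rescale $\eps$.
\end{proof}

\section{Deterministic Algorithm with Optimal Recourse}\label{sec:det}
For PSD $R$ and real $x$ with $I+xR\succ0$, write $R^{[x]}=R(I+xR)^{-1}$. Selecting a column commutes with this operation.

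\begin{lemma}\label{lem:commute}
$(R/j)^{[x]}=R^{[x]}/j$.
\end{lemma}
\begin{proof}
We may assume $x\ne0$ and $R_{jj}>0$. Let $Z=(I+xR)^{-1}$ and $u=R\mathbf e_j/\sqrt{R_{jj}}$. Then $R^{[x]}=(I-Z)/x$ and $R/j=R-uu^\top$. Sherman--Morrison gives $(R/j)^{[x]}=R^{[x]}-Zuu^\top Z/(1-xu^\top Zu)$. Substitute $Zu=R^{[x]}\mathbf e_j/\sqrt{R_{jj}}$ and $1-xu^\top Zu=R^{[x]}_{jj}/R_{jj}$, and compare with~\eqref{eq:pivot}.
\end{proof}

\paragraph{Starting an epoch.}
We begin with a static selection, and flatten its residual by a barrier argument in the style of~\cite{BSS12}.

\begin{theorem}[{\cite[Theorem 1.1]{GS12}}]\label{thm:gs}
For $l\le r\le d$, a deterministic polynomial-time algorithm finds $r$ columns $S$ with $\tr(A^\top A/S)\le\frac{r+1}{r+1-l}\|A-A_l\|_F^2$.
\end{theorem}

\begin{lemma}\label{lem:static}
Let $L=A^\top A$ and $\tau=2\|A-A_{3k}\|_F^2$. In deterministic polynomial time one can find $O(k/\eps)$ columns $S_0$ with $\tr(L/S_0)\le\tau$ and $\|L/S_0\|\le\eps\tau/(4k)$.
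\end{lemma}
\begin{proof}
If $\rank A\le6k$, take a column basis. Otherwise Theorem~\ref{thm:gs} gives $6k$ columns whose residual $R$ has trace at most $\tau$. Starting from $y=0$, we maintain that $yR\prec I$ and that $B=R^{[-y]}$ has trace at most $\tau$. We stop if $R=0$.

By~\eqref{eq:greedy}, some $j$ has $\tr(B/j)\le\tr B-\tr(B^2)/\tau$. Select it, which replaces $B$ by $B/j$, and raise $y$ by $1/(2\tau)$. Every eigenvalue $z$ of $B/j$ is at most $\tau$. So $yR\prec I$ still holds, and $z$ becomes $z/(1-\frac z{2\tau})\le z+z^2/\tau$. Since $0\preceq B/j\preceq B$, we have $\tr((B/j)^2)\le\tr(B^2)$, so the trace remains at most $\tau$. After $\lceil8k/\eps\rceil$ steps, $\|R\|\le1/y\le\eps\tau/(4k)$.
\end{proof}

\paragraph{Within an epoch.}
Suppose PSD matrices $G_0\preceq G_1\preceq\dots\preceq G_p$ are revealed one at a time, with increments of rank at most one, and that $\tr G_0\le\tau$ and $\|G_0\|\le\eps\tau/(4k)$. We build a growing set $S$. In round $t$, let $R=G_t/S$ be the current residual and let $Q$ project onto the range of $G_t-G_0$. Define
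\[g(x)=\tr\big(QR^{[x]}\big),\qquad g_j(x)=\tr\big(Q(R/j)^{[x]}\big)\qquad(x\ge0).\]
The function $g$ is convex and nonincreasing, and $g_j\le g$. Set
\[m=\lceil96\ln(p+1)/\eps\rceil,\qquad\delta=1/(8\tau),\qquad h=m\delta.\]

\begin{algorithm}[!htb]
\caption{Round $t$ of an epoch (only line 1 is run if $\tau=0$)}\label{alg:det}
\begin{algorithmic}[1]
\STATE Add to $S$ an index $j$ minimizing $\tr(R/j)$
\STATE For $l=m-1,\dots,0$: add an index $j$ minimizing $\sum_{i=1}^{p-t+1}\exp\big(h\,g_j(ih+l\delta)+2H_i\big)$
\STATE For $l=m-1,\dots,0$: add an index $j$ minimizing $g_j(l\delta)$
\end{algorithmic}
\end{algorithm}

We compare each greedy choice with a step of adaptive sampling~\cite{DRVW06}, also known as randomly pivoted Cholesky~\cite{CETW25}.

\begin{lemma}\label{lem:shift}
Suppose $0<\tr R\le4\tau$, and draw $j$ with probability $R_{jj}/\tr R$. Then $\E g_j(x)\le g(x+\delta)$ for $x\ge0$, and $\E e^{hg_j(x)}\le e^{hg(x+\delta)}$ for $x\ge h$.
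\end{lemma}
\begin{proof}
Let $B=R^{[x]}$. By Lemma~\ref{lem:commute}, the gain $\Gamma_j=g(x)-g_j(x)$ equals $(BQB)_{jj}/B_{jj}$. Using $B_{jj}\le R_{jj}$ and then convexity,
\[\E\Gamma_j\ge\frac{\tr(QB^2)}{4\tau}=-2\delta g'(x)\ge2\big(g(x)-g(x+\delta)\big).\]
This implies the first claim. If $x\ge h$, then $0\le h\Gamma_j\le h\|B\|\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we get $\E e^{-h\Gamma_j}\le e^{-h\E\Gamma_j/2}\le e^{h(g(x+\delta)-g(x))}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
After every round, the $k$ largest eigenvalues of $G_t/S$ sum to at most $\eps\tau/2$.
\end{lemma}
\begin{proof}
If $\tau=0$, then line 1 always sees a residual of rank at most one and makes it zero. Let $\tau>0$. Since $(I-Q)(G_t-G_0)=0$, we always have
\begin{equation}\label{eq:outside}
(I-Q)R(I-Q)\preceq(I-Q)G_0(I-Q).
\end{equation}
We show by induction that after round $t$,
\[g(0)\le\eps\tau/4,\qquad\Psi_t:=\sum_{i=1}^{p-t+1}\exp\big(hg(ih)+2H_i\big)\le e^2(p+1)^3.\]
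For $t=0$ this holds because $g=0$ and $H_i\le1+\ln i$.

Before round $t$, the hypothesis and~\eqref{eq:outside} give $\tr R\le2\tau$. The arrival of $G_t$ adds a PSD matrix of rank at most one to $R$. Let $a$ be the largest eigenvalue afterwards, and let $\sigma$ be the sum of the others. By interlacing, $\sigma\le2\tau$. By~\eqref{eq:greedy}, line 1 leaves trace at most $a+\sigma-a^2/(a+\sigma)\le2\sigma\le4\tau$. So Lemma~\ref{lem:shift} applies for the rest of the round, unless $R=0$, in which case $g=0$ and its conclusions are trivial.

The arrival of $G_t$ also increases each of $Q$ and $R^{[x]}$ by a PSD matrix of rank at most one. Since $Q\preceq I$ and $R^{[x]}\preceq I/x$, it raises $g(x)$ by at most $2/x$. Using $2H_i+\frac2{i+1}=2H_{i+1}$, we see that at the start of line 2,
\[\sum_{i=1}^{p-t+1}\exp\big(hg(ih+m\delta)+2H_i\big)\le\Psi_{t-1}.\]
By Lemma~\ref{lem:shift}, each step of line 2 lowers the offset by $\delta$ without increasing this sum. Further selections only decrease $g$, so $\Psi_t\le\Psi_{t-1}$. The term $i=1$ shows that after line 2,
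\[g(h)\le3\ln(p+1)/h=24\tau\ln(p+1)/m\le\eps\tau/4.\]
By the first part of Lemma~\ref{lem:shift}, line 3 turns this bound on $g(h)$ into the same bound on $g(0)$. This completes the induction.

Finally, write $R=R^{1/2}QR^{1/2}+R^{1/2}(I-Q)R^{1/2}$. The first matrix has trace $g(0)\le\eps\tau/4$. By~\eqref{eq:outside}, the second has spectral norm at most $\|G_0\|\le\eps\tau/(4k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $q=\lceil k/\log_2(2k)\rceil\le k$ and $p=2q$. Write $L_t$ for the Gram matrix at time $t$, and $b_t$ for the vector $b$ in~\eqref{eq:update} for the $t$-th update. At each multiple $s$ of $q$, start an epoch: compute $S_0$ and $\tau$ for $A^{(s)}$ by Lemma~\ref{lem:static}, and run Algorithm~\ref{alg:det} on
\[G_t=\Big(L_s+\sum_{i=1}^tb_{s+i}b_{s+i}^\top\Big)\Big/S_0,\qquad 0\le t\le p.\]
By~\eqref{eq:update} and monotonicity, $L_{s+t}/(S_0\cup S)\preceq G_t/S$. The matrix $A^{(s+t)}-A^{(s)}$ has rank at most $2k$, so $\tau\le2\OPT_{s+t}$. Lemma~\ref{lem:epoch} and~\eqref{eq:cost} show that $S_0\cup S$ is $(1+\eps)$-approximate at time $s+t$.

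An epoch uses $|S_0|+p(2m+1)=O(k/\eps)$ columns. It publishes the columns of $S$ as they are chosen, publishes $S_0$ evenly over the times $(s,s+q]$, and withdraws all its columns evenly over $(s+2q,s+3q]$. The output is the union of the columns published by the at most three live epochs. The recourse per update is $O(m+\frac k{\eps q})=O(\frac{\log2k}\eps)$. Each epoch guarantees correctness on $(s+q,s+2q]$. The first has $S_0=\emptyset$, so it also covers $[0,q]$.
\end{proof}

\section{Recourse Lower Bounds}\label{sec:lb}
The first bound repeats the static hard instance of~\cite{DV06} at growing scales. In the other two, the adversary builds each new row from the current selection.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Let $b=\lceil3/\eps\rceil$. There are phases $p=0,\dots,\lfloor\log_2M\rfloor$, each with its own $k$ blocks of $b$ columns. In phase $p$, insert the rows of $2^pI_b$ and the row $2^p\mathbf 1^\top$ on each of its blocks. Then $n,d=O(\frac k\eps\log M)$, so $\log(ndM)=O(\log M)$.

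Consider the end of phase $p$, and divide the Gram matrix by $4^p$. Each new block becomes $B=I+\mathbf 1\mathbf 1^\top$. The top $k$ eigenvalues equal $b+1$, and $\OPT\le\|A\|_F^2\le8kb/3$. The cost of $S$ is $\|A\|_F^2$ minus the sum of the $k$ largest eigenvalues of the block-diagonal matrix $A^\top\Pi_SA$.

Suppose $S$ has a set $U$ of $s_i$ columns in the $i$-th new block. The nonzero eigenvalues from that block are those of $(B_U)^{-1}(B^2)_U$. As $B^2=I+(b+2)\mathbf 1\mathbf 1^\top$, one of them is $b+2-\frac{b+1}{s_i+1}$ when $s_i\ge1$, and the rest are $1$. Older blocks have eigenvalues at most $(b+1)/4$. The number $b+2-\frac{3(b+1)}{4(s_i+1)}$ is at least the top eigenvalue of block $i$, and it is also at least $(b+1)/4\ge1$. These $k$ numbers therefore sum to at least the top $k$ eigenvalues, and
\[\cost(A,S)-\OPT\ge\sum_{i=1}^k\frac{3b}{4(s_i+1)}-k.\]
Expected ratio $1+\eps$, together with $k\le\eps kb/3$, forces $\E\sum_i\frac1{s_i+1}\le4\eps k$. By Jensen's inequality, $\E\sum_is_i\ge k(\frac1{4\eps}-1)\ge\frac k{8\eps}$. The phases use disjoint columns, so these contributions to the total recourse add up.
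\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b)]
Let $d\ge12kr/\eps$ be a power of two, and fix $k$ rows of a $d\times d$ Hadamard matrix. The matrix $A$ consists of $I_d$, inserted in the first $d$ updates, and $k$ further rows $F$. The later updates rewrite the rows of $F$ cyclically. At time $t$, the row being written becomes its Hadamard row with the entries in $S^{(t-1)}$ set to zero. Thus $\OPT_t\le d$.

Fix $t\ge d+k$ and put $S=S^{(t)}$. Let $F_S,F_{\bar S}$ be the columns of $F$ inside and outside $S$. The Schur complement formula for $L=I+F^\top F$ gives
\[\tr(L/S)=d-|S|+\tr\big[(I+F_SF_S^\top)^{-1}F_{\bar S}F_{\bar S}^\top\big].\]
Each entry of $F_{\bar S}F_{\bar S}^\top$ is an inner product of Hadamard rows with at most $3r$ terms removed. Hence $F_{\bar S}F_{\bar S}^\top\succeq(d-3kr)I\succeq\frac34dI$.

Let $N_{t,i}$ be the recourse over the times $t-i+1,\dots,t$. The row written at time $t-i+1$ vanishes on $S^{(t-i)}$, so it has at most $N_{t,i}$ nonzero entries in $S$. Using $(X^{-1})_{aa}\ge1/X_{aa}$ for positive definite $X$, together with~\eqref{eq:cost},
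\[\cost(A^{(t)},S^{(t)})\ge d-r+\frac{3d}4\sum_{i=1}^k\frac1{1+N_{t,i}}.\]
The expected cost is at most $(1+\eps)d$, so $\E\sum_i\frac1{1+N_{t,i}}\le2\eps$.

Run for $T\ge2(d+k)$ updates, and let $\rho T$ be the expected total recourse. The average of $\E N_{t,i}$ over $d+k\le t\le T$ is at most $2i\rho$. By Jensen's inequality,
\[2\eps\ge\sum_{i=1}^k\frac1{1+2i\rho}\ge\frac{H_k}{1+2\rho}.\]
Therefore $\rho\ge H_k/(8\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(c)]
Take $k$ blocks of $b>(2\alpha+1)k$ columns. The first $k$ updates insert the indicator rows of the blocks, after which the algorithm must hold one column from each block. Every later update sets row $k+1$ to the indicator of the current selection, whose columns we call marked. A column in block $i$ is then $\mathbf e_i+\mathbf e_{k+1}$ if it is marked and $\mathbf e_i$ otherwise. In particular $\OPT\le k$.

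A new selection that misses a block has cost at least $b>\alpha k$, so it has exactly one column per block. Suppose that the set $U$ of blocks in which it keeps the marked column is nonempty. Then $\mathbf e_{k+1}-\sum_{i\in U}\mathbf e_i$ is orthogonal to all selected columns. Each unmarked column in a block of $U$ thus has squared distance at least $1/(|U|+1)$ from their span. The cost is at least $(b-1)|U|/(|U|+1)\ge(b-1)/2>\alpha k$, a contradiction. So all $k$ columns are replaced.
\end{proof}

\end{document}
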